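# FDH Efficiency Scores under Replication: the Price of Dropping Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $d$ inputs and outputs, efficiency scores derived from the Free Disposal Hull (FDH) converge at the rate $n^{-1/d}$, much more slowly than those of the convex estimator DEA. We study what happens when observed plans may be added. This is the situation for a group of firms, and also for a single firm if the technology is additive.

Suppose the efficient alternative is a sum of $k$ plans near which the frontier is smooth and the density is bounded below. Then the mean relative error is at most of order $(\min(k,\log n)/n)^{2k/(k(d+1)+d-1)}$, with no convexity. For $k\ge\log n$ this is the DEA rate up to a logarithmic factor. For fixed $k$ and a nondegenerate optimum, the rate is exact and the limit is Weibull.

If the technology happens to be a convex cone and the density is bounded below near the origin, the Free Replicability Hull attains, in measure, the conical DEA rate $n^{-2/d}$ up to a logarithmic factor. Under further smoothness and curvature conditions, the error of its score is asymptotic to an explicit constant times $((\log n)^{d+1}/n)^{2/d}$ and has normal fluctuations.

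## 1 Introduction

Nonparametric efficiency analysis compares a firm with the smallest set that contains the observed plans and satisfies a list of axioms. Free disposability alone leads to the *Free Disposal Hull* (FDH) of Deprins, Simar and Tulkens [7]. Adding convexity leads to *Data Envelopment Analysis* (DEA).

Let $d=p+q$ be the number of inputs and outputs. Park, Simar and Weiner [20] showed that FDH scores converge at the rate $n^{-1/d}$ to a Weibull law. DEA scores converge at the rate $n^{-2/(d+1)}$ [12, 13], and at the rate $n^{-2/d}$ if constant returns to scale hold and are imposed [19]. The authors of [20] regard this difference as the price of allowing non-convexity. They give two reasons for paying it: increasing returns and lumpiness.

Both reasons concern the impossibility of *dividing* a plan. Neither prevents running two plans side by side. A sum of $K$ observed plans is always feasible for a group of $K$ firms, and such sums are used to evaluate mergers and industries [4, 16]. If the technology is additive, every sum is feasible for one firm. This gives the *Free Replicability Hull* (FRH) of Tulkens [23]. We ask how much of the statistical advantage of convexity can be obtained by addition alone.

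The statistical theory of the FDH has grown considerably since [20]. Daouia, Florens and Simar [6] treat general tail behavior. Kneip, Simar and Wilson [14] treat averages of individual scores, whose bias remains of order $n^{-1/d}$. Local polynomial estimators [11] reach $n^{-2/(d+1)}$ for smooth non-convex frontiers, but they need a bandwidth and their benchmarks need not be feasible. For sums of observed plans we know of no limit law, and of no rate beyond those inherited from the FDH or from the Shapley–Folkman theorem [22]. That theorem places averages of $K$ plans within $O(1/K)$ of the convex hull, so it reaches the DEA rate only when $K$ is a power of $n$.

We obtain three results.

1. If the efficient alternative consists of $k$ plants at regular frontier points, the FDH exponent $1/d$ improves to $2k/(k(d+1)+d-1)$. With $\log n$ plants one has the DEA rate up to a logarithmic factor. Neither convexity nor additivity is assumed (Theorem 3.1).
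2. For fixed $k$, under nondegeneracy conditions, the limit is a Weibull law with explicit parameters. The case $k=1$ is the law found in [20] (Theorem 3.2).
3. If an additive technology is in fact convex, and small firms are sufficiently frequent, the FRH reaches $n^{-2/d}$ up to a logarithmic factor, even for plans of fixed size (Theorem 3.3). Under smoothness and curvature conditions this factor is exactly $(\log n)^{2+2/d}$ and the limit is normal (Theorem 3.4).

The proofs borrow from the theory of random integer programs. Lueker [17], Dyer and Frieze [8] and Borst et al. [5] bound integrality gaps by using a few random columns to repair a rounded solution. Our Lemma A.1 adapts the volume growth argument of Lueker [18]. Independent geometric multiplicities are a standard tool for random partitions [10, 24], and Poisson approximation is the usual route to maxima over subsets [15].

We do not treat noisy observations. For a plan that is best produced in a single plant, the FDH rate remains.

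Section 2 defines the estimators. Section 3 states the results and gives confidence bounds, and Section 4 works out two examples. The proofs are in the appendix.

## 2 Frontier Analysis

### 2.1 Production set

A *plan* is a pair $z=(x,y)\in\mathbb R_+^{p+q}$ with $p,q\ge1$. We write $z'\succeq z$, and say that $z'$ *dominates* $z$, if $x'\le x$ and $y'\ge y$. The production set $\Psi$ is closed and contains $0$. It is *free disposal*: it contains every plan dominated by one of its elements.

A group of $K$ firms has the production set
$$\Psi_K:=\Psi+\dots+\Psi\qquad(K\text{ terms}),$$
and we put $\Psi_\infty:=\bigcup_K\Psi_K$. The technology is *additive* if $\Psi_2=\Psi$, and then $\Psi_K=\Psi$ for all $K$. It is both additive and convex if and only if it is a convex cone.

We also write $z=(w,v)$, where $v=y^q$ is the last output and $w\in\mathbb R^{d-1}$ collects the other coordinates. The frontier function is $g(w):=\sup\{v\mid(w,v)\in\Psi\}$.

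Throughout, $\lambda$ is Lebesgue measure, $|\cdot|$ the maximum norm and $\|\cdot\|$ the Euclidean norm. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Efficiency

Take $K\in\{1,2,\dots,\infty\}$ and a plan $(x_0,y_0)$ with positive coordinates. Its Farrell output efficiency is
$$\vartheta_0:=\sup\{\vartheta\mid(x_0,\vartheta y_0)\in\Psi_K\},$$
which we assume to be positive and finite. For $0<\zeta<\vartheta_0$ put
$$z^\partial=(w^\partial,v^\partial):=(x_0,\vartheta_0y_0),\qquad z_\zeta=(w_\zeta,v_\zeta):=(x_0,(\vartheta_0-\zeta)y_0).$$
We call $z^\partial$ the *efficient alternative*.

A gradient of $g$ is *proper* if its input components are positive and its output components are negative. For such a gradient let $g_l:=|\partial g/\partial w^l|$ for $l<d$, let $g_d:=1$, and put
$$G:=\prod_{l=1}^{d-1}g_l,\qquad \bar y:=\sum_{l=1}^q g_{p+l}\,y_0^l .$$

### 2.3 Replicated hulls

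Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be the observations.

**Definition 2.1** *The replicated hull and its efficiency score are*
$$\widehat\Psi_K:=\Big\{z\in\mathbb R^d_+\ \Big|\ \sum_i m_iZ_i\succeq z\text{ for some }m\in\mathbb N_0^n\text{ with }\sum_im_i\le K\Big\},$$
$$\widehat\vartheta_0:=\sup\{\vartheta\mid(x_0,\vartheta y_0)\in\widehat\Psi_K\}.$$

For $K=1$ this is the FDH, with inaction allowed. For $K=\infty$ it is the FRH, the smallest additive free disposal set that contains $0$ and the data. Always $\widehat\Psi_K\subset\Psi_K$, so $\widehat\vartheta_0\le\vartheta_0$.

When the observations have a density, almost surely only finitely many sums use at most the input $x_0$. Hence $\vartheta_0-\widehat\vartheta_0\le\zeta$ if and only if an admissible sum dominates $z_\zeta$.

## 3 The main results

### 3.1 Rate of convergence without convexity

**Assumption A I** *The $Z_i$ are iid. They have a bounded density $f$ that vanishes outside their compact support $D\subset\Psi$.*

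**Assumption A II** *There are a compact set $\mathcal W\subset\mathbb R^{d-1}$ and $r_0>0$ such that the $r_0$-neighborhood of $\mathcal W$ lies in $(0,\infty)^{d-1}$. On this neighborhood $g\ge r_0$, the gradient of $g$ is Lipschitz continuous, and $f(w,v)\ge r_0$ for $g(w)-r_0\le v\le g(w)$.*

The plans $(w,g(w))$ with $w\in\mathcal W$ are called *regular*.

**Theorem 3.1** *Assume A I and A II. There is a constant $C$ with the following property. For all $n\ge3$, all $K$, all integers $1\le k\le K$, and every plan whose efficient alternative is a sum of $k$ regular plans,*
$$E\Big[\frac{\vartheta_0-\widehat\vartheta_0}{\vartheta_0}\Big]\le C\Big(\frac{\min(k,\log n)}{n}\Big)^{\frac{2k}{k(d+1)+d-1}}.$$
*For $k\ge\log n$ the right side is $O((\log n/n)^{2/(d+1)})$.*

The gain has a geometric explanation. A single benchmark must lie in the "North West" region of [20], whose volume is of order $\zeta^d$ at a proper gradient. A member of a sum may move along the frontier by $\sqrt\zeta$, provided the other members compensate. It can therefore be taken from a region of volume $\zeta^{(d+1)/2}$. Only the sum has to meet the narrow target.

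### 3.2 Weibull limits

A *splitting* is an ordered tuple of at most $K$ plans in $D$ whose sum dominates $z^\partial$. The next assumption describes an isolated optimum, which is the natural case when plants have an optimal size.

**Assumption A III** *There are finitely many splittings, and each of them, $(z_1,\dots,z_j)$, has the following properties.*

*(i) Its sum is $z^\partial$. Each $z_i=(w_i,g(w_i))$ has positive coordinates, and $f|_\Psi$ is continuous and positive at $z_i$.*

*(ii) The function $g$ is $C^2$ near each $w_i$ (for $j=1$, $C^1$ suffices). The gradients $\nabla g(w_i)$ are equal and proper.*

*(iii) If $j\ge2$, the quadratic form*
$$Q(h_1,\dots,h_{j-1}):=-\sum_{i=1}^jh_i^t\,\nabla^2g(w_i)\,h_i,\qquad h_j:=-\sum_{i<j}h_i,$$
*is positive definite.*

Under constant returns the sizes of the plants are not determined. We then use the following assumption instead.

**Assumption A IV** *$\Psi$ is a convex cone. The function $g$ is $C^3$ near $w^\partial$, and $\nabla g(w^\partial)$ is proper. The matrix $J$, obtained from $-\nabla^2g(w^\partial)$ by deleting the first row and column, is positive definite.*

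Empty determinants are equal to $1$.

**Theorem 3.2** *Assume A I, and suppose that $K<\infty$ or that $D$ contains no plan with $x=0$. Suppose a splitting exists, and let $k$ be the largest number of parts in a splitting.*

*(a) Under A III, put $\gamma:=d+(k-1)(d+1)/2$ and*
$$\kappa:=\sum\frac{\bar y^\gamma}{G}\,\frac{(2\pi)^{(k-1)(d-1)/2}}{\sqrt{\det Q}}\prod_{i=1}^kf(z_i),$$
*where the sum runs over the splittings with $k$ parts.*

*(b) Under A IV, suppose that $f|_\Psi$ is continuous at $sz^\partial$ for almost every $s>0$, and is continuous and positive at $z^\partial/k$. Put $\gamma:=d(k+1)/2$ and*
$$\kappa:=\frac{\bar y^\gamma}{G}\Big(\frac{x_0^1(2\pi)^{d/2-1}}{\sqrt{\det J}}\Big)^{k-1}\int\prod_{i=1}^ks_i^{d/2-1}f(s_iz^\partial)\,ds_1\cdots ds_{k-1},$$
*where the integral runs over positive $s_1,\dots,s_k$ with sum $1$.*

*In either case, with $\mu^\gamma:=\kappa/(k!\,\Gamma(\gamma+1))$, we have for all $t>0$*
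$$P[n^{k/\gamma}(\vartheta_0-\widehat\vartheta_0)\le t]\to1-\exp[-(\mu t)^\gamma].$$

Part (a) shows that the exponent in Theorem 3.1 is exact for fixed $k$. For $k=1$ we have $\gamma=d$, and $\mu$ is the parameter $\mu_{NW}$ of [20].

| $k$ | 1 | 2 | 3 | 5 | 10 | DEA |
|---|---|---|---|---|---|---|
| case (a) | 0.200 | 0.250 | 0.273 | 0.294 | 0.313 | 0.333 |
| case (b) | 0.200 | 0.267 | 0.300 | 0.333 | 0.364 | 0.400 |

Table 1: *The exponent $k/\gamma$ for $d=5$. The last column refers to variable returns in case (a) and to constant returns in case (b).*

### 3.3 The FRH of a convex technology

If arbitrarily small firms occur, a fixed plan can be assembled from a growing number of observations. The first result needs no smoothness.

**Theorem 3.3** *Assume A I. Let $\Psi$ be a convex cone, and suppose that $f(z)\ge c_0|z|_1^{\,b}$ for all $z\in\Psi$ with $|z|_1:=\sum_lz^l\le1$, where $c_0>0$ and $b\ge0$. Then for every compact $\mathcal C\subset\mathbb R_+^d\setminus\{0\}$ and all $n\ge3$,*
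$$E\,\lambda\big[(\Psi\setminus\widehat\Psi_\infty)\cap\mathcal C\big]\le C\Big(\frac{(\log n)^{d+b+1}}{n}\Big)^{2/d},$$
*where $C$ depends only on $d$, $b$, $c_0$ and $\mathcal C$.*

At a smooth frontier point we can determine the error exactly. Define
$$S_d:=\sum_{j\ge1}\frac1{j^{d+1}},\qquad I_d:=\sum_{i,j\ge1}\frac1{ij(i+j)^d},\qquad V_d:=(2\pi)^{d/2-1}\Gamma(d/2).$$

**Theorem 3.4** *Let $K=\infty$, and assume A I and A IV. Suppose that $|f(z)-f_0|\le C|z|$ on $\Psi$ for some $f_0>0$. Put*
$$\zeta_n:=\frac1{\bar y}\left[\Big(\frac d{2d+2}\Big)^d\frac{\sqrt{\det J}}{(d+1)S_dV_d\,f_0\,x_0^1}\cdot\frac{(\log n)^{d+1}}n\right]^{2/d}.$$
*Then, in distribution,*
$$\sqrt{\log n}\,\Big(\frac{\vartheta_0-\widehat\vartheta_0}{\zeta_n}-1\Big)\to N(0,\sigma_d^2),\qquad \sigma_d^2:=\frac{4(d+1)I_d}{d^2S_d}.$$

We make two comments.

1) The FRH consists of exactly those plans whose feasibility follows from the data, free disposability and additivity. Conical DEA adds convexity to these axioms. In the setting of Theorem 3.4, this extra axiom improves the rate only by the factor $(\log n)^{2+2/d}$.

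2) It was observed in [20] that the bias of the FDH dominates its standard deviation increasingly as $d$ grows. Here the ratio of location to spread is $\sqrt{\log n}/\sigma_d$, so the dominance increases with $n$ as well.

### 3.4 Asymptotic confidence bounds

In practice one knows neither $k$ nor whether $\Psi$ is convex. The following interval requires neither, and it has no bandwidth. Like the endpoint bound of Robson and Whitlock [21], it eliminates the scale parameter through a ratio.

**Corollary 3.5** *Let $0<\alpha\le1/2$, and let $\widehat\vartheta_0'$ be the score computed from the first $\lfloor\alpha n/(2-\alpha)\rfloor$ observations. For each fixed model satisfying the assumptions of Theorem 3.2 or of Theorem 3.4, the interval*
$$\Big[\widehat\vartheta_0,\ \widehat\vartheta_0+\frac{\widehat\vartheta_0-\widehat\vartheta_0'}{2^{1/d}-1}\Big]$$
*covers $\vartheta_0$ with probability at least $1-\alpha-o(1)$. Its length is $O_P(n^{-k/\gamma})$ or $O_P(\zeta_n)$, respectively.*

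## 4 Two examples

### 4.1 Set-up costs

Let $p=q=1$ and $K=\infty$. A plant needs one indivisible unit of input and then produces $\sqrt{x-1}$. The additive technology that it generates has the frontier
$$g(x)=\max_{j\in\mathbb N_0,\ j\le x}\sqrt{j(x-j)},$$
which is not concave. Let $f$ be continuous and positive on $D=\Psi\cap\{1\le x\le x_{\max}\}$, where $x_{\max}>3$.

For $2k-1<x_0<2k+1$ the optimum uses $k$ equal plants. If also $x_0<x_{\max}$, the splittings are the ways of grouping these plants into firms, and $g''<0$ at each part. Hence A III holds. The exact rate is $n^{-2k/(3k+1)}$, whereas the FDH has the rate $n^{-1/2}$.

Theorem 3.1 applies with $\mathcal W=[3/2,5/2]$ to all $x_0\ge3$. This includes plans larger than every observed firm.

### 4.2 Cobb–Douglas technology

Let $p=2$, $q=1$, $K=\infty$ and $g(x)=\sqrt{x^1x^2}$. Let the observations be uniform on $\Psi\cap\{|x|\le2\}$, and take $(x_0,y_0)=(1,1,1)$. Then $f_0=9/32$, $J=G=1/4$ and $\bar y=1$.

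By [20], the mean error of the FDH is asymptotically $1.56\,n^{-1/3}$. For the FRH, Theorem 3.4 gives $\zeta_n\approx0.0456\,(\log n)^{8/3}n^{-2/3}$ and $\sigma_3\approx0.56$.

## 5 Conclusions

The slow rate of the FDH comes from asking a single observation to dominate the benchmark in every coordinate. When the efficient alternative consists of several regular plants, adding observations recovers a large part of the DEA exponent, whether or not the technology is convex. For convex cones with enough small firms, the FRH recovers all of it. In every case the benchmark is a sum of plans that have actually been observed.

We have not studied finite sample performance. The normal approximation is on a logarithmic scale and may set in slowly. Computing the scores requires an integer program; see [9]. Limit laws for optima with plants at kinks or at the edge of the support remain open, as does the exact logarithmic factor in Theorem 3.1 for growing $k$.

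## A Lemmas and proofs

**Lemma A.1 (Replication Lemma)** *Let $U:=[-\frac12,\frac12]^m$, and let $A\subset U$ be measurable with $\lambda(A)>0$. Let $W_1,\dots,W_N$ be iid in $\mathbb R^m$, with a law that is at least $\nu\lambda$ on each of the cubes $o_i+2U$, $i=1,\dots,k$. There is a constant $C_m$, depending only on $m$, such that if $t\ge1$ and*
$$N\nu\ge C_m\,\lambda(A)^{-1/k}(k+t),$$
*then with probability at least $1-e^{-t}$ there are distinct indices $j_1,\dots,j_k$ with*
$$W_{j_i}\in o_i+2U\quad\text{and}\quad\sum_{i=1}^k(W_{j_i}-o_i)\in A .$$

**Proof** Put $\rho:=\lambda(A)^{-1/k}\ge1$ and $A_0:=A$. We read the first $\lfloor N/2\rfloor$ observations in order and construct, in stages $i=1,\dots,k-1$, sets $A_i\subset U$ with $\lambda(A_i)\ge\rho^{i-k}/2$.

At the start of stage $i$, cut $A_{i-1}$ with a half space so that its measure is exactly $b:=\rho^{i-1-k}/2$, and let $A_i$ be empty. For each new observation $W_j$, add to $A_i$ the set
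$$\{y\in U\mid y+W_j-o_i\in A_{i-1}\}.$$
This set is empty unless $W_j\in o_i+2U$. The stage ends when $\lambda(A_i)\ge\rho b$.

Since $\rho b\le1/2$, we have $\lambda(U\setminus A_i)\ge1/2$ until the stage ends. If $W_j-o_i$ were uniform on $2U$, each $y\in U$ would belong to the added set with probability $2^{-m}b$. The increase of $\lambda(A_i)$ would then lie in $[0,b]$ and have mean at least $2^{-m-1}b$. It would therefore be at least $2^{-m-2}b$ with probability at least $2^{-m-2}$. Call such an increase a success.

The true law of $W_j-o_i$ is at least $2^m\nu$ times the uniform law. So, given the past, each observation is a success with probability at least $\nu/4$. All stages together need at most $2^{m+3}\rho k$ successes. By comparison with a binomial variable and Chernoff's inequality, they are completed with probability at least $1-e^{-t}/2$ if $C_m$ is large.

Each remaining observation satisfies $W_j-o_k\in A_{k-1}$ with probability at least $\nu/(2\rho)$. The probability that none does is at most $\exp[-N\nu/(4\rho)]\le e^{-t}/2$. Starting from such a point of $A_{k-1}$ and going back through the stages, we arrive in $A$. q.e.d. ■

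**Proof of Theorem 3.1** Let $z^\partial=z_1+\dots+z_k$ with regular $z_i=(w_i,g(w_i))$. The gradients $\nabla g(w_i)$ have a common value $\nabla$. Otherwise a small transfer between two of the $w_i$ would strictly increase the total of the last output. By continuity, part of this gain could be exchanged for an increase of all other outputs, contrary to the definition of $\vartheta_0$.

Consider a block $\mathcal B$ of $j$ of these plans, with total $(x_{\mathcal B},y_{\mathcal B})$. Let $\delta_{\mathcal B}$ be the smallest $\delta\in[0,1]$ such that $(x_{\mathcal B},(1-\delta)y_{\mathcal B})\in\widehat\Psi_j$. Put $e_j:=2j/(j(d+1)+d-1)$. We show that
$$E[\delta_{\mathcal B}]\le C(j/n)^{e_j}.\tag{1}$$

By A II there is $C_0$ such that $|g(w_i+h)-g(w_i)-\nabla^th|\le C_0|h|^2$ for $|h|<r_0$. For $r$ below a small constant $r_1$, define
$$T(w,v):=\Big(\frac w{\sqrt r},\frac{v-\nabla^tw}r\Big),\qquad o_i:=T\big(w_i,\ g(w_i)-(C_0+1)r\big).$$
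If $Tz\in o_i+2U$, then $|w-w_i|\le\sqrt r$ and $0\le g(w)-v\le(2C_0+2)r$. Hence the density of $TZ_1$ is at least $\nu:=r_0r^{(d+1)/2}$ on these cubes.

Let $A\subset U$ be the set on which the input coordinates lie in $[-\sqrt r/2,0]$ and the output coordinates other than the last lie in $[0,\sqrt r/2]$. Then $\lambda(A)=(\sqrt r/2)^{d-1}$.

Suppose that the conclusion of Lemma A.1 holds for the vectors $TZ_1,\dots,TZ_n$ and the $j$ centers of the block. The sum of the selected observations then uses at most $x_{\mathcal B}$. It produces at least $y_{\mathcal B}$, except for a shortfall of at most $Cjr$ in the last output. Since $y^q_{\mathcal B}\ge jr_0$, we get $\delta_{\mathcal B}\le Cr$.

The condition of the lemma holds if $nr^{1/e_j}\ge C(j+t)$. Therefore
$$P\big[\delta_{\mathcal B}>C((j+t)/n)^{e_j}\big]\le e^{-t}\qquad(t\ge1).$$
When the required $r$ exceeds $r_1$, this bound is trivial because $\delta_{\mathcal B}\le1$. As $j+t\le2jt$ and $e_j\le1$, integration gives (1).

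If $k\le\log n$, use a single block. Otherwise divide the plans into blocks with $\lceil\log n\rceil\le j<2\lceil\log n\rceil$. Observations may be reused, so
$$\sum_{\mathcal B}\big(x_{\mathcal B},(1-\delta_{\mathcal B})y_{\mathcal B}\big)\in\widehat\Psi_k\subset\widehat\Psi_K .$$
The outputs of regular plans are bounded and bounded away from zero. It follows that
$$\frac{\vartheta_0-\widehat\vartheta_0}{\vartheta_0}\le C\sum_{\mathcal B}\frac{\sharp\mathcal B}{k}\,\delta_{\mathcal B}.$$
Finally, $0\le2/(d+1)-e_j\le C/j$. For these blocks the right side of (1) is thus at most $C(\log n/n)^{2/(d+1)}\le C(\log n/n)^{e_k}$. The same inequality for $e_k$ gives the last statement of the theorem. q.e.d. ■

In what follows, $\iota b$ denotes the vector $b\in\mathbb R^{d-1}$ with the signs of its first $p$ coordinates reversed. Under A IV we have $v^\partial=g(w^\partial)$, and we use three linear functions of $z$: the *size* $s$, the *deviation* $u\in\mathbb R^{d-2}$ and the *loss* $\ell$. They are defined by
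$$s:=x^1/x_0^1,\qquad w=sw^\partial+(0,u),\qquad \ell:=\nabla g(w^\partial)^tw-v .$$
Then $z=sz^\partial+O(|u|+|\ell|)$ and $dz=x_0^1\,ds\,du\,d\ell$.

**Lemma A.2** *Assume A IV.*

*(i) On $\Psi$ we have $s\ge0$ and $\ell\ge0$.*

*(ii) If $s>0$ and $(|u|+|\ell|)/s$ is small, then $z\in\Psi$ if and only if*
$$\ell\ge\frac{u^tJu}{2s}\big(1+O(|u|/s)\big).$$

*(iii) If $\varepsilon$ is small, $z\in\Psi$, $s\le1$ and $\ell\le\varepsilon$, then $|u|\le C\sqrt\varepsilon$.*

*(iv) We have $z\succeq z_\zeta$ if and only if $w=w_\zeta+\iota b$ with $b\ge0$ and $\ell+\sum_lg_lb_l\le\bar y\zeta$.*

**Proof** The function $g$ is concave and homogeneous of degree one. Hence $g(w)\le\nabla g(w^\partial)^tw$, which gives (i). A Taylor expansion of $g(w)=s\,g(w^\partial+(0,u/s))$ gives (ii).

For (iii), the plan with coordinates $(1,\theta u,\theta\ell)$ equals $\theta z+(1-\theta s)z^\partial$, so it lies in $\Psi$ for $0\le\theta\le1$. If $|u|>C\sqrt\varepsilon$, take $\theta=C\sqrt\varepsilon/|u|$. Then (ii) gives $\varepsilon\ge cC^2\varepsilon$, which is false for large $C$.

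Part (iv) follows from $\ell=\bar y\zeta-\sum_lg_lb_l-(v-v_\zeta)$. q.e.d. ■

**Lemma A.3 (North West Lemma for $k$ plants)** *Under the assumptions of Theorem 3.2, let $a:=(d+1)/2$ in case (a) and $a:=d/2$ in case (b), so that $\gamma=d+(k-1)a$. As $\zeta\to0$, the following hold.*

*(i) There are sets $D_\zeta$ with $\lambda(D_\zeta)=O(\zeta^a)$ and the following property. If the sum of at most $K$ plans in $D$ dominates $z_\zeta$, then it has at most $k$ terms, all terms lie in $D_\zeta$, and the sum is within $C\zeta$ of $z^\partial$.*

*(ii) $P[Z_1+\dots+Z_k\succeq z_\zeta]\sim\kappa\zeta^\gamma/\Gamma(\gamma+1)$.*

**Proof** The number of terms is bounded, because either $K<\infty$ or $|x|$ is bounded away from zero on $D$. For each $j$, the dominating tuples in $D^j$ form compact sets, which decrease to the set of splittings with $j$ parts as $\zeta\downarrow0$. So for small $\zeta$ there is no dominating tuple with $j>k$, and all others are within $o(1)$ of a splitting.

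We shall use the following identity. If $\varphi\ge0$ and $\lambda\{\varphi\le t\}$ is proportional to $t^\gamma$, then
$$\lambda\{\varphi\le t\}=\frac{t^\gamma}{\Gamma(\gamma+1)}\int e^{-\varphi}.\tag{2}$$

*Case (a).* Near a splitting $(z_1,\dots,z_j)$, write the plans as $(w_i+h_i,\ g(w_i+h_i)-\epsilon_i)$ with $\epsilon_i\ge0$. Replace the variable $h_j$ by $b$, defined through $\sum_i(w_i+h_i)=w_\zeta+\iota b$. This change of variables preserves volume. Put
$$\varphi:=\sum_lg_lb_l+\tfrac12Q(h_1,\dots,h_{j-1})+\sum_i\epsilon_i .$$
We have $\sum_ih_i=O(|b|+\zeta)$, and the gradients are equal. By Taylor's formula, for $b\ge0$ the total of the last output is therefore
$$v_\zeta+\bar y\zeta-\varphi+o(\varphi+\zeta).$$
The set of dominating tuples thus lies between two sets of the form $\{b\ge0,\ \varphi\le\bar y\zeta(1\pm o(1))\}$. In particular $h_i=O(\sqrt\zeta)$, $\epsilon_i=O(\zeta)$ and $b=O(\zeta)$, which gives (i).

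For $j=k$, the volume of $\{\varphi\le t\}$ has the exponent $(d-1)+(k-1)(d-1)/2+k=\gamma$. Moreover
$$\int e^{-\varphi}=\frac{(2\pi)^{(k-1)(d-1)/2}}{G\sqrt{\det Q}} .$$
Now (2) and the continuity of $f$ give (ii).

*Case (b).* By Lemma A.2, the sum is within $C\zeta$ of $z^\partial$, and each term has $s\le1$, $\ell\le\bar y\zeta$ and $|u|\le C\sqrt\zeta$. This gives (i).

For (ii), use the variables $(s_i,u_i)_{i<k}$, $b$ and $\ell_1,\dots,\ell_k$. The Jacobian is $(x_0^1)^{k-1}$. Rescale the $u_i$ by $\sqrt\zeta$, and $b$ and the $\ell_i$ by $\zeta$. This produces the factor $\zeta^\gamma$ and leaves a bounded integrand on a bounded domain.

Put $s_k=1-\sum_{i<k}s_i$ and $u_k=-\sum_{i<k}u_i$. By Lemma A.2, the integrand converges almost everywhere to $\prod_if(s_iz^\partial)$ times the indicator of
$$s_i>0,\quad \ell_i\ge\frac{u_i^tJu_i}{2s_i}\quad(i\le k),\qquad b\ge0,\qquad\sum_lg_lb_l+\sum_i\ell_i\le\bar y .$$
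Use dominated convergence, and apply (2) for fixed $s_1,\dots,s_k$. The remaining integral is a convolution of normal densities:
$$\int\exp\Big[-\sum_{i=1}^k\frac{u_i^tJu_i}{2s_i}\Big]du_1\cdots du_{k-1}=\Big(\frac{(2\pi)^{d/2-1}}{\sqrt{\det J}}\Big)^{k-1}\prod_{i=1}^ks_i^{d/2-1}.$$
This proves (ii). q.e.d. ■

**Proof of Theorem 3.2** Take $\zeta=tn^{-k/\gamma}$. Since $a<d$, we have $ka<\gamma$ and $n\zeta^a\to\infty$. For $1\le j<k$ it follows that
$$n^j\zeta^{d+(j-1)a}=t^\gamma(n\zeta^a)^{j-k}\to0.\tag{3}$$

Consider a sum that contains $j$ specified observations with specified multiplicities, and condition on all its other terms. It dominates $z_\zeta$ with probability at most $C\zeta^{d+(j-1)a}$. Indeed, by Lemma A.3(i), $j-1$ of these observations must lie in $D_\zeta$, and the last is then confined to a cube of side $C\zeta$. By (3), sums of fewer than $k$ distinct observations can be ignored.

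Let $M$ be the number of $k$-subsets of the sample whose sum dominates $z_\zeta$. Lemma A.3(ii) gives $E[M]\to(\mu t)^\gamma$. The event belonging to a subset is independent of the family of events belonging to the subsets disjoint from it. So the Chen–Stein bound [1, Theorem 1] gives
$$|P[M=0]-e^{-E[M]}|\le b_1+b_2 .$$
Here $b_1$ is the sum, over intersecting pairs of subsets, of the products of their probabilities. The term $b_2$ is the sum, over distinct intersecting pairs, of their joint probabilities. We have $b_1=O(1/n)$ and, by (3),
$$b_2\le C\,E[M]\sum_{j=1}^{k-1}n^j\zeta^{d+(j-1)a}\to0 .$$
This proves the theorem. q.e.d. ■

**Proof of Theorem 3.3** We use the following bound from the theory of cap coverings (Bárány and Larman [3]; see also [2]). For a convex body $B\subset\mathbb R^m$ and $\delta>0$,
$$\lambda\{e\in B\mid\lambda[B\cap(2e-B)]\le\delta\}\le C(m)\,\lambda(B)^{\frac{m-1}{m+1}}\,\delta^{\frac2{m+1}}.$$
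For $m=1$ this is immediate.

We may assume that $\Psi$ has interior points and that $n$ is large. Apply the bound with $m=d-1$, $B=\{z\in\Psi\mid|z|_1=1\}$ and $\delta=C_1(\log n)^{d+b+1}/n$. By Fubini's theorem, it suffices to show that $P[z\notin\widehat\Psi_\infty]\le1/n$ whenever
$$z=re\in\mathcal C,\qquad e\in B,\qquad\lambda[B\cap(2e-B)]>\delta .$$

By John's ellipsoid theorem, $B\cap(2e-B)$ contains a parallelepiped $e+R$ with $R=-R$ and volume at least $c\delta$. Put $k=\lceil\log n\rceil$ and
$$M:=\frac rk\,\{\theta e+h\mid|\theta|\le1/2,\ h\in R/2\}.$$
Then $z/k+M\subset\Psi$, and $f\ge ck^{-b}$ on this set. Also $\lambda(M)\ge ck^{-d}\delta\ge1/n$. Let $T$ be a linear map with $TM=2U$. On $T(z/k)+2U$ the density of $TZ_1$ is at least $\nu:=cC_1\log n/n$.

The symmetric convex set $M$ has bounded diameter and volume at least $1/n$. It therefore contains the ball of radius $c/n$ around $0$. Hence $A:=U\cap T\{h\mid h\succeq0\}$ has measure at least $cn^{-d}$, and $\lambda(A)^{-1/k}\le C$.

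For $C_1$ large, Lemma A.1 applies with $t=\log n$ and all centers equal to $T(z/k)$. With probability at least $1-1/n$ it gives $k$ observations whose sum dominates $z$. q.e.d. ■

**Proof of Theorem 3.4** We show that the target is reached when the number of sums with sufficiently small size and loss passes $n$, up to factors $\exp[o(\sqrt{\log n})]$. The logarithm of this number is asymptotically normal.

*Step 1: scaling.* Put
$$L:=\log n,\qquad\beta:=\frac d{2d+2},\qquad\tau:=\bar y\zeta_n,\qquad\Lambda:=\frac L{(d+1)S_d}.$$
Define the linear functions
$$W:=\beta L\,\big(s,\ J^{1/2}u/\sqrt\tau\big)\in\mathbb R^{d-1},\qquad F:=\beta L\,\ell/\tau,\qquad H:=W^1+F .$$
Write $W_i,F_i,H_i$ for their values at $Z_i$, and $W(m),F(m),H(m)$ for their values at $\sum_im_iZ_i$. The definition of $\zeta_n$ says precisely that $(W_i,F_i)$ has the density $\Lambda f/(nV_df_0)$.

On $\Psi\cap\{H=h\}$, the vector $W$ ranges over $hB_n$ for some set $B_n\subset[0,1]\times\mathbb R^{d-2}$. By Lemma A.2(iii) these sets are uniformly bounded. Apply Lemma A.2(ii) where the first coordinate exceeds $\tau^{1/4}$. This gives
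$$\lambda(B_n\triangle B)=O(\tau^{1/4}),\qquad B:=\{(s,u)\mid\|u\|^2\le2s(1-s)\}.$$
The ellipsoid $B$ has center $(1/2,0)$ and volume $V_d/(d-1)!$.

On $\Psi$ we have $|(W,F)|\le CH$ and $|z|\le C(W^1+\sqrt\tau H)/L$. Consequently $(H_i,W_i/H_i)$ has the density
$$\frac{\Lambda}{nV_d}\,h^{d-1}\big(1+O(h/L)\big)\quad\text{on }(0,\infty)\times B_n.\tag{4}$$
In particular, the event $\Omega_n:=\{\min_iH_i\ge1/L\}$ has probability $1-O(L^{1-d})$, which tends to one.

For $h\le L$, we have $f\ge f_0/2$ on the part of $hB_n$ where $W^1\le ch$, with $c$ small. This part has volume of order $h^{d-1}$. Since $f$ is bounded, we obtain the following property:

(5) Given $H_1,\dots,H_n$, the $W_i$ are independent. On $\Omega_n$, each $W_i$ with $H_i\le L$ has conditional density at most $CL^{d-1}$.

*Step 2: the generating function.* Let
$$\Xi:=\sum_{m\in\mathbb N_0^n}e^{-H(m)},\qquad\text{so that}\qquad\log\Xi=\sum_{i=1}^n\phi(H_i),\quad\phi(h):=-\log(1-e^{-h}).$$
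Insert $\phi(h)=\sum_je^{-jh}/j$ into (4). This gives
$$nE[\phi(H_1)]=\Lambda S_d+O(1),\qquad nE[\phi(H_1)^2]=\Lambda I_d+O(1),\qquad nE[\phi(H_1)^3]=O(L).$$
By Lyapunov's theorem,
$$\xi_n:=\frac{\log\Xi-L/(d+1)}{\sqrt L}\to N(0,\beta^2\sigma_d^2).$$

Fix $t\in\mathbb R$. Put $\zeta:=\zeta_n(1+t/(\beta\sqrt L))$ and $\mathcal E:=\{\vartheta_0-\widehat\vartheta_0\le\zeta\}$. The theorem follows if we show that for every $\eta>0$,
$$P[\mathcal E,\ \xi_n\le-t-\eta]\to0\qquad\text{and}\qquad P[\mathcal E^c,\ \xi_n\ge-t+\eta]\to0.\tag{6}$$
We shall use the relation $2\beta+1/(d+1)=1$.

*Step 3: the first limit in (6).* Suppose that $\sum_im_iZ_i\succeq z_\zeta$. By Lemma A.2(iv), for large $n$,
$$H(m)\le2\beta L+t\sqrt L\le L,$$
and the $w$-part of the sum lies within $C\tau$ of $w^\partial$. The latter confines $W(m)$ to a fixed set of volume $CL^{d-1}\tau^{d/2}\le CL^{2d}/n$.

The number of vectors $m$ that satisfy the bound on $H(m)$ is at most
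$$\Xi\,e^{2\beta L+t\sqrt L}=n\,e^{(\xi_n+t)\sqrt L}.$$
For each such $m\ne0$, property (5) bounds the conditional density of $W(m)$ by $CL^{d-1}$. Hence on $\Omega_n$,
$$P[\mathcal E\mid H_1,\dots,H_n]\le CL^{3d}\,e^{(\xi_n+t)\sqrt L}.$$
This proves the first limit.

*Step 4: many sums near the target.* Let $k:=\lceil\delta\sqrt L\rceil$, and reserve the last $N:=\lceil C_1kn/L\rceil$ observations. The constant $C_1$, chosen in Step 6, depends only on $d$. We take $\delta>0$ so small that $(C_1+d+5)\delta<\eta/2$.

Let $\Xi'$ be the analogue of $\Xi$ for the unreserved observations. The difference $\log\Xi-\log\Xi'$ has mean $C_1k/(d+1)+o(1)$ and variance $O(k)$. It is therefore at most $C_1k$ with probability tending to one.

From now on, $m$ involves only unreserved observations. Given these observations, put
$$P^*(m):=e^{-H(m)}/\Xi'.$$
Under $P^*$ the $m_i$ are independent geometric variables with means $1/(e^{H_i}-1)$. Consider the mean vector of $(W(m),F(m))$ under $P^*$, its covariance matrix, and the sum of the third absolute moments of its terms. Each of these is a sum of iid quantities bounded by $C(1+H_i)^3e^{-H_i}$. By (4) and Chebyshev's inequality:

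- The mean vector is $(\beta L,0,\beta L)+O_P(\sqrt L)$. This uses the center of $B$ and
$$\frac\Lambda2\int_0^\infty\frac{h^d}{(d-1)!\,(e^h-1)}\,dh=\frac{\Lambda\, d\,S_d}2=\beta L .$$
- The covariance matrix divided by $L$ converges in probability. The limit is positive definite, since it is the integral of $\omega\omega^t$ against a positive weight over a cone with interior points.
- The sum of the third moments is $O_P(L)$.

Lyapunov's theorem thus applies conditionally on the data. After centering and division by $\sqrt L$, the law of $(W(m),F(m))$ under $P^*$ converges in probability to a nondegenerate normal law, uniformly over cubes. Define
$$\mathcal G:=\Big\{m\ \Big|\ \big|(W(m),F(m))-\big(\beta L-4k,\ 0,\ \beta L+(t-\eta/2)\sqrt L\big)\big|\le k/2\Big\}.$$
On the scale $\sqrt L$, this is a cube of side at least $\delta$ at distance $O_P(1)$ from the mean. Hence $P^*(\mathcal G)\ge L^{-1/4}$ with probability tending to one.

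For $m\in\mathcal G$ and large $n$ we have
$$2\beta L+(t-\eta/2)\sqrt L-5k\le H(m)\le L .$$
Therefore, on $\{\xi_n\ge-t+\eta\}$ and outside an event of vanishing probability,
$$P^*(m)\le\exp\big[-L-\eta\sqrt L/2+(C_1+5)k\big]\le1/n\qquad(m\in\mathcal G).\tag{7}$$

*Step 5: these sums are spread out.* Let $R$ be the image under $W$ of the cube $\{w_\zeta+\iota b\mid0\le b_l\le\tau/L\}$. It is a parallelepiped all of whose points lie within $o(1)$ of $(\beta L,0)$, and $\lambda(R)=c\tau^{d/2}\ge1/n$. By Lemma A.2(iv), a sum dominates $z_\zeta$ if
$$W\in R\qquad\text{and}\qquad F\le\beta L+t\sqrt L-C.\tag{8}$$

Put
$$A^*:=\bigcup_{m\in\mathcal G}(R-W(m)),\qquad\psi:=\sum_{m\in\mathcal G}P^*(m)\,I_{R-W(m)}.$$
Let $\Theta$ be the sum of $P^*(m)P^*(m')$ over all $m\ne m'$ with $H(m),H(m')\le L$ and $W(m)-W(m')\in R-R$.

The measure $P^*$ depends only on the $H_i$. The difference $W(m)-W(m')$ contains some $W_i$ with $H_i\le L$ and a nonzero integer coefficient. So (5) gives
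$$E[\Theta\mid H_1,\dots,H_n]\le CL^{d-1}\lambda(R)\quad\text{on }\Omega_n .$$
By Markov's inequality, $\Theta\le L^d\lambda(R)$ with probability tending to one.

We have $\int\psi=\lambda(R)P^*(\mathcal G)$, and (7) gives $\int\psi^2\le\lambda(R)(1/n+\Theta)$. By the Cauchy–Schwarz inequality,
$$\lambda(A^*)\ge\frac{(\int\psi)^2}{\int\psi^2}\ge\frac{P^*(\mathcal G)^2}{1+L^d}\ge L^{-d-1}.$$
We have thus shown that
$$P[\lambda(A^*)<L^{-d-1},\ \xi_n\ge-t+\eta]\to0.\tag{9}$$

*Step 6: hitting the target.* The set $A^*$ depends only on the unreserved observations. Condition on them, and suppose that $\lambda(A^*)\ge L^{-d-1}$.

All points of $A^*$ lie within $k/2+1$ of $(4k,0)$. So there is a unit cube $o+U\subset\mathbb R^{d-1}$ with $|o-(4k,0)|\le k$ such that $A:=(A^*-o)\cap U$ has measure at least $L^{-2d}$. In particular $\lambda(A)^{-1/k}\le2$ for large $n$.

The cube $o/k+2U$ lies in $[2,6]\times[-2,2]^{d-2}$. For large $n$, every point with $W$ in this box and $d\le F\le d+1$ belongs to $\Psi$, by Lemma A.2(ii), and has $f\ge f_0/2$. For a reserved observation, put $\widetilde W_j:=W_j$ if $F_j\le d+1$, and $\widetilde W_j:=0$ otherwise. On the box, the law of $\widetilde W_j$ is at least $\nu\lambda$ with $\nu=\Lambda/(2nV_d)$.

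Now $N\nu\ge cC_1k$, where $c$ depends only on $d$. For $C_1$ large, Lemma A.1 applies with all centers equal to $o/k$ and with its tail parameter equal to $k$. With probability at least $1-e^{-k}$, it gives $k$ reserved observations with $F_j\le d+1$ and $\sum_jW_j\in A^*$.

Add these observations to the corresponding $m\in\mathcal G$. The resulting sum has $W\in R$ and
$$F\le\beta L+(t-\eta/2)\sqrt L+(d+2)k .$$
By the choice of $\delta$, it satisfies (8) for large $n$, so $\mathcal E$ occurs. Together with (9), this proves the second limit in (6). q.e.d. ■

**Proof of Corollary 3.5** Let $e$, $e'$ and $e''$ be the errors of the scores computed from the whole sample, from its first part and from the remaining part. Then $e\le e''$, and $e'$ and $e''$ are independent. The interval covers $\vartheta_0$ if and only if $e'\ge2^{1/d}e$. The ratio of the sizes of the second and first parts tends to $\rho:=2(1-\alpha)/\alpha\ge2$.

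Under Theorem 3.2, $(e'/e'')^\gamma$ converges in distribution to $\rho^k$ times a ratio of independent standard exponential variables. This ratio has the distribution function $r/(1+r)$. Since $\gamma\le kd$,
$$2^{\gamma/d}\rho^{-k}\le(2/\rho)^k\le\frac\alpha{1-\alpha}.$$
Hence $\limsup P[e'<2^{1/d}e'']\le\alpha$.

Under Theorem 3.4, $e'/e''\to\rho^{2/d}>2^{1/d}$ in probability, so the coverage tends to one. In both cases the length of the interval is at most $e'/(2^{1/d}-1)$. q.e.d. ■
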